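# Unconditional quantile treatment effects are shuffles of the conditional effects

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Quantile treatment effects (QTE) for compliers can be defined conditionally on covariates or unconditionally. We ask which unconditional QTE curves are possible once the conditional curves and the covariate distribution are given. For outcomes with finite means, we show that the unconditional curve is always a *shuffle* of the conditional curves. It is the average conditional effect along one ranking of the population, which interleaves the covariate cells and keeps the order within each cell. Conversely, if the outcome levels are unrestricted, every shuffle is an $L^1$ limit of unconditional curves.

For atomless covariate distributions we obtain sharp bounds on tail effects and a closed-form description of the possible monotone curves. If all cells share one increasing conditional curve, the mean effect over a lower tail never exceeds the average effect, although the effect on the interdecile range can change sign. With discrete covariates, deciding whether a curve is possible is NP-hard.

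Keywords: Quantile treatment effects, instrumental variables, aggregation, sharp bounds

JEL classification: C14, C21, C26

## 1 Introduction

Quantile treatment effects (QTE) are reported in two forms. *Conditional* QTE compare the quantiles of the potential outcomes among individuals with the same covariates $X$. *Unconditional* QTE compare them after the covariates have been integrated out. For an endogenous binary treatment, Abadie, Angrist, and Imbens (2002, henceforth AAI) estimate the former for the compliers. Frölich and Melly (2007, 2013) estimate the latter, and stress that the two answer different questions and need different estimators. In this paper we ask how different the answers can be. *Given the conditional QTE and the distribution of $X$, which unconditional QTE curves are possible?*

For average effects the answer is the law of iterated expectations. For quantiles, the unconditional effect also depends on the outcome levels in the covariate cells. If these are known, it can be computed as in Machado and Mata (2005) or Chernozhukov, Fernández-Val, and Melly (2013). Often they are not known. A study may report only the treatment coefficients, a theory may predict only their shape, or they may be carried over to a population with other outcome levels.

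Two general results bear on the question. The first concerns *infinitesimal* changes. Under smoothness conditions, the unconditional effect at a quantile is the average conditional effect among the individuals located there (Firpo, Fortin, and Lemieux 2009; see also Cox 2007, Hoderlein and Mammen 2007, and Alejo, Galvao, Martinez-Iriarte, and Montes-Rojas 2025). This fails for a binary treatment, which reorders individuals from different cells. The second is an inequality. Matching equal quantiles minimizes the expectation of every convex function of $Y^1-Y^0$ (Cambanis, Simons, and Stout 1976; Fan and Park 2010). Hence the unconditional effects are less dispersed than the conditional ones in the convex order. More is known in special models. For example, an additive covariate index with a log-concave density preserves monotonicity of the curve (Lewis and Thompson 1981). We are not aware of an earlier characterization of the possible curves.

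We first show that the infinitesimal formula holds *exactly* for effects of any size, provided that the rank of the outcome is replaced by a suitable other ranking. The new ranking keeps the order within each cell, so the unconditional curve arises from the conditional curves as a deck of cards arises from a riffle shuffle of its packets. The result needs finite means, but no densities and no rank invariance. We then show that every shuffle can be approximated in $L^1$ by changing only the outcome levels. This determines the closure of the set of possible curves, which in general is strictly smaller than the convex order suggests.

Next we derive bounds on tail effects, which are sharp when the covariate distribution has no atoms. Finally, we turn to the model of AAI, in which all cells share one conditional curve, and examine which of its features survive aggregation. All results concern population quantities.

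## 2 Conditional and unconditional quantile treatment effects

### 2.1 Shuffles

Let $D$ be a binary treatment, $Z$ a binary instrument and $X\in\mathbb R^k$ a vector of covariates. The potential outcomes are $Y^d$, the potential treatments are $D^z$, and $p(x)=\Pr(Z=1|X=x)$. Compliers are the individuals with $D^1>D^0$. We work in the framework of Imbens and Angrist (1994).

**Assumption 1:**

i) Compliers have positive probability.

ii) $D^1\ge D^0$ almost surely.

iii) $(Y^d,D^0,D^1)$ is independent of $Z$ given $X$, for $d=0,1$.

iv) $0<p(X)<1$ almost surely.

**Assumption 2:** $Y^0$ and $Y^1$ have finite means among the compliers.

Assumption 1 identifies the distribution of $(Y^d,X)$ among compliers (Abadie 2003; Frölich and Melly 2013). From now on all distributions refer to the compliers. Let $\mu$ be the distribution of $X$. Let $F_d(y|x)$ and $Q_d(u|x)$ be the conditional distribution and quantile functions of $Y^d$, and let $F_d(y)$ and $Q_d(\tau)$ be the unconditional ones. The two kinds of QTE are

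$$\alpha(u,x)=Q_1(u|x)-Q_0(u|x),\qquad \Delta(\tau)=Q_1(\tau)-Q_0(\tau).$$

It is convenient to integrate them. For any $\delta\in L^1(0,1)$ write

$$A(u,x)=\int_0^u\alpha(v,x)\,dv,\qquad \Psi_\delta(\tau)=\int_0^\tau\delta(t)\,dt .$$

Thus $\Psi_\Delta(\tau)/\tau$ is the effect on the mean of the lowest fraction $\tau$ of outcomes, and $\Psi_\Delta(1)$ is the local average treatment effect (LATE).

We fix $\mu$ and $\alpha$. Let $\mathcal U$ be the set of curves $\Delta$ of all models that satisfy Assumptions 1 and 2 and have this $\mu$ and this $\alpha$. Let $\mathcal C$ be the closure of $\mathcal U$ in $L^1(0,1)$. Assumption 1 does not restrict the compliers' conditional quantile functions, because their outcomes can always be generated as $Q_d(U|X)$ from an independent uniform variable $U$. Our results therefore also hold for an exogenous treatment.

Throughout, $X\sim\mu$ and $U$ is uniform on $(0,1)$ and independent of $X$. The variable $U$ only indexes the conditional quantiles.

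**Definition.** A *ranking* is a measurable function $R(u,x)$, nondecreasing in $u$, such that $R=R(U,X)$ is uniform on $(0,1)$. A *shuffle* of $\alpha$ is a curve

$$\delta(\tau)=E\left[\alpha(U,X)\,|\,R=\tau\right] \tag{1}$$

for some ranking $R$. The set of shuffles is denoted by $\mathcal S$.

Equivalently, one can record which fraction $s(\tau,x)$ of cell $x$ has been dealt out by rank $\tau$. A *schedule* is a function $s(\tau,x)\in[0,1]$, measurable in $x$ and nondecreasing in $\tau$, with $E[s(\tau,X)]=\tau$. As shown in Appendix A.1, $\delta$ is a shuffle if and only if, for some schedule,

$$\Psi_\delta(\tau)=E\left[A(s(\tau,X),X)\right]\quad\text{for all }\tau\in[0,1]. \tag{2}$$

### 2.2 The shuffle theorem

We begin with two cells, for example men and women.

**Lemma 1 (Two cells)** *Let $X\in\{1,2\}$ with shares $w_1,w_2>0$, and let the outcomes have finite means. There are nondecreasing functions $s_1,s_2:[0,1]\to[0,1]$ such that, for all $\tau$,*

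$$w_1s_1(\tau)+w_2s_2(\tau)=\tau,\qquad w_1A(s_1(\tau),1)+w_2A(s_2(\tau),2)=\Psi_\Delta(\tau).$$

Sorting by $Y^0$ merges the two cells along one monotone path, and sorting by $Y^1$ merges them along another. The proof constructs a bisector of these two paths and shows that it is again monotone. Repeated splitting of the covariate space then gives the general result.

**Theorem 2 (Shuffle theorem)** *Under Assumptions 1 and 2, and for any distribution of $X$, there is a ranking $R$ such that*

$$\Delta(\tau)=E\left[\alpha(U,X)\,|\,R=\tau\right]\quad\text{for almost every }\tau .$$

(All proofs are in the appendix.)

In general $R$ is neither the rank of $Y^0$ nor the rank of $Y^1$. Take two cells of equal size, with $(Y^0,Y^1)=(0,3)$ in the first and $(1,1)$ in the second. Then $\Delta$ equals 1 below the median and 2 above it. Ranking by $Y^0$ would give the values 3 and 0, and ranking by $Y^1$ would give 0 and 3. The correct ranking draws from the two cells in the ratio $1:2$ below the median and $2:1$ above it.

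Applying Jensen's inequality to Theorem 2 returns the convex order inequality. The additional information is that $R$ respects the order within cells. The next theorem shows that, up to closure, there is no further restriction.

**Theorem 3 (Converse)** *Under Assumptions 1 and 2:*

*a) Let $\delta$ be the shuffle generated by a ranking $R$. The outcomes $Q_d(U|X)+L\cdot R(U,X)$, $d=0,1$, have conditional QTE $\alpha$ for every $L>0$, and their unconditional QTE converges to $\delta$ in $L^1$ as $L\to\infty$. Hence $\mathcal C$ is the $L^1$ closure of $\mathcal S$.*

*b) If $X$ takes finitely many values, then $\mathcal C=\mathcal S$.*

*c) If $X$ takes finitely many values and each $\alpha(\cdot,x)$ is a step function, then every step function in $\mathcal S$ belongs to $\mathcal U$. It is attained exactly by bounded, continuously distributed outcomes.*

The closure cannot be dropped in general. Let $\alpha(u,x)=1(u>1/2)$ and let $X$ be uniform on $(0,1)$. The ranking $R=X$ gives $\delta\equiv1/2$. If this were attained, $Y^0=Q_0(U|X)$ and $Y^0+\alpha(U,X)-1/2$ would have the same distribution. But for $\varphi(y)=\sqrt{1+y^2}$, strict convexity gives

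$$E\varphi(Y^0+\alpha-\tfrac12)-E\varphi(Y^0)>E\left[\varphi'(Y^0)(\alpha-\tfrac12)\right]\ge0 .$$

The last step holds because, given $X$, both factors are nondecreasing in $U$ and the second has mean zero.

One might try to obtain Theorem 2 by integrating the infinitesimal formula along the line from $Q_0(\cdot|x)$ to $Q_1(\cdot|x)$. Under smoothness conditions this gives an *average* of shuffles. That is a weaker conclusion, because $\mathcal S$ need not be convex.

To see this, keep $\alpha=1(u>1/2)$ and take two cells with shares $1/3$ and $2/3$. Deal out one cell entirely before the other, in both orders, and average the two shuffles. The average is $0$ on $(0,1/6)$, $1/2$ on $(1/6,5/6)$ and $1$ on $(5/6,1)$. A single shuffle can start the value $1/2$ at $\tau=1/6$ only if it has used exactly the lower half of the small cell. The upper half of that cell is then exhausted at $\tau=1/2$, while part of the lower half of the large cell remains. The curve must therefore return to zero, so the average is not a shuffle.

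### 2.3 Sharp bounds

Let $\check A(\cdot,x)$ be the greatest convex minorant of $A(\cdot,x)$ on $[0,1]$, and let $\hat A(\cdot,x)$ be its least concave majorant. Their derivatives $\check\alpha$ and $\hat\alpha$ are the conditional effects after *ironing* in the sense of Myerson (1981). Define

$$\Delta^-(\tau)=\tau\text{-quantile of }\check\alpha(U,X),\qquad \Delta^+(\tau)=(1-\tau)\text{-quantile of }\hat\alpha(U,X).$$

Thus one first irons within the cells and then sorts across the cells. The convex order bound would sort without ironing.

**Theorem 4 (Sharp bounds and monotone curves)** *Under Assumptions 1 and 2:*

*a) For any $\mu$, every $\delta\in\mathcal C$ satisfies*

$$\Psi_{\Delta^-}(\tau)\le\Psi_\delta(\tau)\le\Psi_{\Delta^+}(\tau)\quad\text{for all }\tau\in[0,1], \tag{3}$$

*with equalities at $\tau=1$.*

*b) If $\mu$ has no atoms, then $\mathcal C$ is convex and contains $\Delta^-$ and $\Delta^+$. A monotone curve $\delta\in L^1(0,1)$ then belongs to $\mathcal C$ if and only if it satisfies (3).*

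One continuous covariate suffices for $\mu$ to have no atoms. Integration by parts gives

$$\int b\,\Delta^-\le\int b\,\Delta\le\int b\,\Delta^+$$

for every bounded nonincreasing weight $b$, and in the atomless case these bounds are sharp. They cover rank-dependent welfare measures, such as Gini welfare with $b(\tau)=2(1-\tau)$.

Say that the treatment reduces inequality if $\Psi_\Delta(\tau)\ge\tau\Psi_\Delta(1)$ for all $\tau$, which is absolute Lorenz dominance. For atomless $\mu$, the conditional effects guarantee this if and only if the convex function $\Psi_{\Delta^-}$ is linear, that is, if and only if $\check\alpha(U,X)$ is constant. In words, the treatment must reduce inequality within almost every cell, and almost all cells must have the same average effect.

## 3 Relationship to AAI

AAI specify

$$Q_d(u|x)=x'\beta(u)+\alpha(u)\,d, \tag{4}$$

where $x$ includes a constant. All cells then share one curve $\alpha(u)$, with integral $A(u)$. In this section we assume only that $\alpha(u,x)=\alpha(u)$. The necessary conditions below therefore apply to every specification of the form (4). Sharpness refers to unrestricted covariate effects unless we say otherwise.

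### 3.1 The possible curves

Let $\mathcal K$ be the set of $\delta\in L^1(0,1)$ such that

$$\Psi_\delta(\tau)=\int_0^1\alpha(u)\,g(u,\tau)\,du\quad\text{for all }\tau, \tag{5}$$

for some $g:[0,1]^2\to[0,1]$ that is nonincreasing in $u$, is nondecreasing in $\tau$, and has $\int_0^1g(u,\tau)\,du=\tau$. One may read $g(u,\tau)$ as $\Pr(R\le\tau|U=u)$. The condition then says that $R$ is positively regression dependent on $U$ in the sense of Lehmann (1966).

**Theorem 5 (Common conditional curve)** *Let Assumptions 1 and 2 hold and let $\alpha(u,x)=\alpha(u)$.*

*a) $\mathcal C\subset\mathcal K$ for any $\mu$. If $\mu$ has no atoms, then $\mathcal C=\mathcal S=\mathcal K$.*

*b) The bounds (3) become $\check A\le\Psi_\delta\le\hat A$. Both $\check\alpha$ and $\hat\alpha$ are $L^1$ limits of unconditional curves of linear models (4) with a constant and a single uniformly distributed covariate.*

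For step functions, membership in $\mathcal K$ is a linear program. Suppose that $\alpha$ takes the values $\alpha_1,\dots,\alpha_m$ on $m$ equal intervals and that $\delta$ is constant on $n$ equal intervals. Then $\delta\in\mathcal K$ if and only if there are numbers $g_{ij}\in[0,1]$, nonincreasing in $i$ and nondecreasing in $j$, with

$$\frac1m\sum_ig_{ij}=\frac jn,\qquad \frac1m\sum_i\alpha_ig_{ij}=\Psi_\delta\Big(\frac jn\Big),\qquad j=0,\dots,n.$$

For necessity, average $g(\cdot,j/n)$ over the $m$ intervals. For sufficiency, take $g$ to be a step function in $u$ and interpolate linearly in $\tau$.

### 3.2 Increasing conditional effects

Increasing conditional effects are often read as evidence that a treatment raises inequality. The next result shows how far this reading is justified. Write $\bar\alpha(a,b)$ and $\bar\Delta(a,b)$ for the means of $\alpha$ and $\Delta$ over $(a,b)$.

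**Corollary 6 (Effects over quantile ranges)** *Under the conditions of Theorem 5, let $\alpha$ be nondecreasing. For $0\le\tau_1<\tau_2\le1$,*

$$\bar\alpha\Big(0,\ \frac{\tau_2-\tau_1}{1-\tau_1}\Big)\ \le\ \bar\Delta(\tau_1,\tau_2)\ \le\ \bar\alpha\Big(\frac{\tau_1}{\tau_2},\ 1\Big). \tag{6}$$

*Each bound is attained in $\mathcal C$ if $\mu$ has no atoms, and also if $X$ is binary with a suitable share.*

With $\tau_1=0$, the upper bound says that the mean effect over a lower tail never exceeds the LATE. In particular, an increasing conditional curve cannot produce a nonincreasing unconditional curve, unless the latter is constant.

As an illustration, let $\alpha$ rise linearly from 0 to 4.

| Range of quantiles | Convex order bounds | Sharp bounds (6) |
|---|---|---|
| $(0,\ 0.5)$ | $[1,\ 3]$ | $[1,\ 2]$ |
| $(0.25,\ 0.75)$ | $[1,\ 3]$ | $[4/3,\ 8/3]$ |
| $(0.5,\ 1)$ | $[1,\ 3]$ | $[2,\ 3]$ |

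The inequalities (6) do not follow from the convex order and (3) together. Let $\alpha$ take the values $-1,0,1$ on successive thirds of $(0,1)$, and let $\delta$ take the values $-1,1,0$. Then $\delta$ is a rearrangement of $\alpha$ and satisfies (3). But its mean over the middle third is 1, whereas (6) allows at most $2/3$.

Comparisons of single quantiles are not protected in this way. Take three cells with shares $1/9$, $7/9$ and $1/9$ and bounded outcomes, and separate their levels so that they do not overlap. This is a model (4) with cell dummies, and in it

$$\Delta(0.1)=\alpha(0.9),\qquad \Delta(0.9)=\alpha(0.1).$$

The effect on the interdecile range is exactly reversed.

The position of $\Delta$ between the bounds depends on how well $X$ predicts the outcome. For continuous $F_d$, let

$$\xi_d=6\int_0^1\mathrm{Var}\big(F_d(Q_d(\tau)|X)\big)\,d\tau\in[0,1].$$

This is the dependence coefficient of Dette, Siburg, and Stoimenov (2013) and Chatterjee (2021), applied to $Y^d$ and $X$.

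**Proposition 7 (Attenuation of the slope)** *Under the conditions of Theorem 5, let $F_0$ and $F_1$ be continuous and let $\alpha$ be linear with slope $\kappa$. The least squares slope of the unconditional curve satisfies*

$$\kappa(1-\xi_0)\le12\int_0^1\Big(\tau-\frac12\Big)\Delta(\tau)\,d\tau\le\kappa(1-\xi_1).$$

### 3.3 Discrete covariates

With finitely many cells, $\mathcal C$ is close to $\mathcal K$ when all cells are small, but exact membership is hard to decide.

**Proposition 8 (Finitely many cells)** *Under the conditions of Theorem 5, let $X$ take finitely many values with shares $w_x$.*

*a) Let $\alpha$ take its values in an interval of length $M$. For every $\delta\in\mathcal K$ there is $\delta'\in\mathcal C$ with*

$$\sup_\tau|\Psi_\delta(\tau)-\Psi_{\delta'}(\tau)|\le \frac M4\max_xw_x .$$

*The constant $1/4$ cannot be improved.*

*b) Let $\alpha(u)=1(u>1/2)$, and let $\delta$ take the values $0,1,0,1$ on successive quarters of $(0,1)$. Then $\delta\in\mathcal U$ if and only if some of the shares add up to $1/2$. The same holds for $\mathcal C$. Deciding this for given rational shares is NP-complete.*

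The reduction in b) is similar to those used for shuffles of words by Warmuth and Haussler (1984).

## 4 Conclusions

For outcomes with finite means, the unconditional QTE curve is a shuffle of the conditional curves. When outcome levels are unrestricted, this is the only restriction up to $L^1$ closure. Conditional effects thus carry more information about tail means and Lorenz comparisons than the convex order reveals. They can nevertheless mislead about the spread between two fixed quantiles.

Knowledge of the outcome levels, or a linear specification with a given set of regressors, can shrink the set of possible curves. Our necessary conditions remain valid in these cases. Apart from Theorem 5b, we have not established sharpness within a given linear specification with continuous regressors.

## A Appendix (Proof of theorems)

### A.1 Preliminaries

Write $a_+=\max(a,0)$. Let $F$ be a distribution function with finite mean and quantile function $Q$. Then $Q(v)=\int[1(F(y)<v)-1(y<0)]\,dy$, and by Fubini's theorem

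$$\int_0^aQ(v)\,dv=\int\left[(a-F(y))_+-a\,1(y<0)\right]dy. \tag{7}$$

For integrable variables $V,V'$ we use the standard facts

$$\int_0^1|Q_V-Q_{V'}|\,dv=\int|F_V-F_{V'}|\,dy\le E|V-V'|, \tag{8}$$

$$E[V1_B]\ge\int_0^{\Pr(B)}Q_V(v)\,dv\quad\text{for every event }B. \tag{9}$$

Equality holds in (9) when $B=\{V\le y\}$.

*Equivalence of (1) and (2).* Given a ranking, let $s(\tau,x)$ be the Lebesgue measure of $\{u:R(u,x)\le\tau\}$. This is a schedule. Since $R$ is monotone in $u$, the events $\{R\le\tau\}$ and $\{U\le s(\tau,X)\}$ agree almost surely. Hence

$$E[\alpha(U,X)1(R\le\tau)]=E[A(s(\tau,X),X)],$$

which is (2).

Conversely, given a schedule, put $R(u,x)=\inf\{\tau\in\mathbb Q\cap[0,1]:s(\tau,x)\ge u\}$, with $\inf\emptyset=1$. This is nondecreasing in $u$, and

$$\{R<\tau\}\subset\{U\le s(\tau,X)\}\subset\{R\le\tau\}.$$

The middle event has probability $\tau$ for every $\tau$. So $R$ is uniform, the three events agree almost surely, and the shuffle (1) satisfies (2).

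### A.2 Proof of Lemma 1

Put $M_d(y)=w_1F_d(y|1)$ and $N_d(y)=w_2F_d(y|2)$, so that $F_d=M_d+N_d$. On the rectangle $[0,w_1]\times[0,w_2]$ define

$$E_d(a,b)=w_1\int_0^{a/w_1}Q_d(u|1)\,du+w_2\int_0^{b/w_2}Q_d(u|2)\,du-\int_0^{a+b}Q_d(t)\,dt .$$

Then

$$E_1(a,b)-E_0(a,b)=w_1A(a/w_1,1)+w_2A(b/w_2,2)-\Psi_\Delta(a+b).$$

It therefore suffices to find nondecreasing functions $a(\tau)$ and $b(\tau)$ with sum $\tau$ along which $E_0=E_1$.

By (7),

$$E_d(a,b)=\int\left[(a-M_d)_++(b-N_d)_+-(a+b-M_d-N_d)_+\right]dy .$$

For real $p,q$ we have $p_++q_+-(p+q)_+=\min\{p_+,(-q)_+\}+\min\{(-p)_+,q_+\}$. Hence $E_d=G_d+H_d$, where

$$G_d=\int\min\{(a-M_d)_+,(N_d-b)_+\}\,dy,\qquad H_d=\int\min\{(M_d-a)_+,(b-N_d)_+\}\,dy .$$

Both integrands are bounded by $\min(F_d,1-F_d)$, which is integrable. So $G_d$ and $H_d$ are continuous.

They cannot both be positive at the same $(a,b)$. Otherwise there would be $y$ and $y'$ with $M_d(y)<a<M_d(y')$ and $N_d(y')<b<N_d(y)$, which forces both $y<y'$ and $y'<y$. Therefore $E_d=|G_d-H_d|$. Define

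$$e=(G_0-H_0)+(G_1-H_1).$$

This function has three properties:

1. Wherever $e=0$, we have $E_0=E_1$.
2. $e$ is continuous, nondecreasing in $a$ and nonincreasing in $b$.
3. If $a=0$ or $b=w_2$, then $G_0=G_1=0$ and $e\le0$. If $a=w_1$ or $b=0$, then $H_0=H_1=0$ and $e\ge0$.

On the segment $a+b=\tau$ of the rectangle, let $(a(\tau),b(\tau))$ be the point with the smallest $a$ among those with $e\ge0$. By continuity and property 3, this point exists and $e$ vanishes there.

Let $\tau<\tau'$. Suppose $a(\tau')<a(\tau)$. The point $(a(\tau'),\tau-a(\tau'))$ lies in the rectangle and is obtained from $(a(\tau'),b(\tau'))$ by lowering $b$. So $e\ge0$ there, which contradicts the minimality of $a(\tau)$.

Suppose $b(\tau')<b(\tau)$. The point $(\tau'-b(\tau),b(\tau))$ lies in the rectangle and is obtained from $(a(\tau),b(\tau))$ by raising $a$. So $e\ge0$ there. Its first coordinate is smaller than $a(\tau')$, which contradicts the minimality of $a(\tau')$.

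Both functions are therefore nondecreasing. Put $s_1=a/w_1$ and $s_2=b/w_2$. ∎

### A.3 Proof of Theorem 2

Take a sequence of sets that generates the Borel sets of $\mathbb R^k$, and let $\mathcal P_n$ be the partition generated by the first $n$ of them. Each cell of $\mathcal P_n$ splits into at most two cells of $\mathcal P_{n+1}$. We ignore cells of measure zero. Let $F_d^n(\cdot|x)$ be the distribution of $Y^d$ in the cell of $\mathcal P_n$ that contains $x$, and let $A_n(\cdot,x)$ be the integrated QTE in that cell. In particular, $A_0=\Psi_\Delta$.

Start from $s^0(\tau,x)=\tau$. If a cell of $\mathcal P_n$ splits in two, apply Lemma 1 within it. For $x$ in its $i$-th part, put $s^{n+1}(\tau,x)=s_i(s^n(\tau,x))$. On cells that do not split, put $s^{n+1}=s^n$.

Each $s^n$ is nondecreasing in $\tau$ and constant on the cells of $\mathcal P_n$. By the first identity of Lemma 1, $s^n(\tau,X)$ is a bounded martingale with mean $\tau$. By the second,

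$$E[A_n(s^n(\tau,X),X)]=\Psi_\Delta(\tau)\quad\text{for all }n. \tag{10}$$

Let $s=\limsup_ns^n$. For each $\tau$, the martingale converges to $s(\tau,X)$ almost surely and in mean. Hence $s$ is a schedule.

By (8),

$$\sup_u|A_n(u,x)-A(u,x)|\le\eta_n(x):=\sum_d\int|F_d^n(y|x)-F_d(y|x)|\,dy .$$

For each $y$, $F_d^n(y|X)$ is a bounded martingale with limit $F_d(y|X)$. Moreover,

$$E|F_d^n(y|X)-F_d(y|X)|\le2\min(F_d(y),1-F_d(y)).$$

Dominated convergence in $y$ gives $E[\eta_n(X)]\to0$.

The function $A(\cdot,x)$ is continuous and bounded by $\int_0^1|\alpha(u,x)|\,du$, which is $\mu$-integrable. We may therefore pass to the limit in (10), and obtain (2) with $\delta=\Delta$. ∎

### A.4 Proof of Theorem 3

a) The function $u\mapsto Q_d(u|x)+LR(u,x)$ is nondecreasing. It is therefore the conditional quantile function of the new outcome, up to a null set, and the conditional QTE is unchanged. It remains to show that for every integrable $V$,

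$$Q_{LR+V}(\tau)-L\tau\ \longrightarrow\ m(\tau):=E[V|R=\tau]\quad\text{in }L^1(0,1). \tag{11}$$

The claim then follows by taking $V=Q_d(U|X)$ for $d=0,1$ and subtracting.

Both sides of (11) are 1-Lipschitz functions of $V$ in $L^1$, the left side by (8). We may thus assume that $V$ takes finitely many values $v_j$. Let $\pi_j(t)=\Pr(V=v_j|R=t)$, and let $\tau\in(0,1)$ be a Lebesgue point of every $\pi_j$. For fixed $z$ and large $L$,

$$\Pr(LR+V\le L\tau+z)-\tau=\sum_j\int_\tau^{\tau+(z-v_j)/L}\pi_j(t)\,dt=\frac{z-m(\tau)}L+o\Big(\frac1L\Big).$$

For large $L$ this is positive if $z>m(\tau)$ and negative if $z<m(\tau)$. So the convergence in (11) holds almost everywhere. The left side of (11) is bounded by $\max_j|v_j|$, so it also holds in $L^1$.

Thus $\mathcal S\subset\mathcal C$. Theorem 2 gives $\mathcal U\subset\mathcal S$.

b) Since $\sum_xw_xs(\tau,x)=\tau$ and all terms are nondecreasing, $s(\cdot,x)$ is Lipschitz with constant $1/w_x$. By the Arzelà–Ascoli theorem the schedules form a compact set under uniform convergence. Equation (2) passes to the limit, so $\mathcal S$ is closed.

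c) Let $s$ be a schedule for the step function $\delta$. It is continuous in $\tau$ by b). So there are $0=\tau_0<\dots<\tau_J=1$ such that $\delta$ equals a constant $c_j$ on $(\tau_{j-1},\tau_j)$, and $\alpha(\cdot,x)$ equals a constant $a_{xj}$ on $(s(\tau_{j-1},x),s(\tau_j,x))$.

Fix $j$ and put

$$m_x=w_x\left[s(\tau_j,x)-s(\tau_{j-1},x)\right],\qquad e_x=a_{xj}-c_j .$$

By (2), $\sum_xm_xe_x=0$. Let $H=\sum_xm_x(e_x)_+$. We build a measure $\nu_{xj}$ of mass $m_x$ for each cell with $m_x>0$.

If $e_x=0$, let $\nu_{xj}$ be uniform on $(0,1)$. For each pair with $e_x>0>e_{x'}$, add the constant density $m_xm_{x'}/H$ to $\nu_{xj}$ on $(e_{x'},0)$, and add the same density to $\nu_{x'j}$ on $(0,e_x)$. Summing over partners shows that each $\nu_{xj}$ has mass $m_x$.

Shift the first interval of such a pair by $e_x$ and the second by $e_{x'}$. They become $(e_x+e_{x'},e_x)$ and $(e_{x'},e_x+e_{x'})$. Their union is $(e_{x'},e_x)$, up to a point, both before and after the shift. Hence shifting every $\nu_{xj}$ by $a_{xj}$ has the same effect on $\sum_x\nu_{xj}$ as shifting this sum by $c_j$.

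Let the distribution of $Y^d$ in cell $x$ be $w_x^{-1}$ times the sum over $j$ of the measures $\nu_{xj}$ shifted by $Lj+d\,a_{xj}$. For large $L$, the blocks $j=1,\dots,J$ are disjoint and in increasing order for both values of $d$. Block by block, the conditional QTE is then $a_{xj}$ and the unconditional QTE is $c_j$. ∎

### A.5 Proof of Theorem 4

The function $\check\alpha(\cdot,x)$ equals $\alpha(\cdot,x)$ almost everywhere on the closed set where $A=\check A$. On each complementary interval it equals the mean of $\alpha(\cdot,x)$ over that interval. In particular, $V=\check\alpha(U,X)$ is integrable. We prove the statements about $\Delta^-$ and nondecreasing curves. The others follow on replacing $\alpha$ by $-\alpha$.

a) For a shuffle with schedule $s$, (2) and (9) give

$$\Psi_\delta(\tau)\ge E[\check A(s(\tau,X),X)]=E[V\,1(U\le s(\tau,X))]\ge\Psi_{\Delta^-}(\tau),$$

with equality at $\tau=1$. This passes to $L^1$ limits.

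b) Let $\mathcal S^*$ be the set of shuffles obtained when the ranking, or the schedule, may also depend on a uniform variable $\omega$ independent of $(U,X)$. Appendix A.1 applies with $(X,\omega)$ in place of $X$. Finitely many independent uniform variables can be encoded in $\omega$. In particular, $\mathcal S^*$ is convex.

*Step 1: $\mathcal S^*\subset\mathcal C$.* This is a purification argument. Let $R(u,x,\omega)$ be a ranking and let $\varepsilon>0$. Choose a finite partition $B_1,\dots,B_J$ and a function $\alpha'(u,x)$, constant in $x$ on each $B_j$, with $E|\alpha(U,X)-\alpha'(U,X)|\le\varepsilon$.

Since $\mu(\cdot|B_j)$ has no atoms, some measurable map $\phi_j:B_j\to B_j\times[0,1]$ carries it to the product of $\mu(\cdot|B_j)$ and Lebesgue measure. Put $R'(u,x)=R(u,\phi_j(x))$ for $x\in B_j$. Then $(\alpha'(U,X),R')$ and $(\alpha'(U,X),R)$ have the same distribution. So $R'$ is a ranking, and both rankings give the same shuffle of $\alpha'$.

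Conditional expectation is an $L^1$ contraction, so their shuffles of $\alpha$ differ by at most $2\varepsilon$. Hence $\mathcal C$ is the closure of $\mathcal S^*$, and it is convex.

*Step 2: $\Delta^-\in\mathcal S^*$.* For $\tau\in(0,1)$ and $c=\Delta^-(\tau)$, put

$$\tilde s(\tau,x)=\Pr(V<c|X=x)+\theta_\tau\Pr(V=c|X=x),$$

where $\theta_\tau\in[0,1]$ is chosen so that $E[\tilde s(\tau,X)]=\tau$. With $\tilde s(0,x)=0$ and $\tilde s(1,x)=1$, this is a schedule. Since $\check\alpha(\cdot,x)$ is nondecreasing, $E[\check A(\tilde s(\tau,X),X)]=\Psi_{\Delta^-}(\tau)$.

For $v\in[0,1]$, let $v_-\le v\le v_+$ be the nearest points at which $A(\cdot,x)=\check A(\cdot,x)$. Put $\rho(v,x,\omega)=v_+$ if $\omega(v_+-v_-)<v-v_-$, and $\rho(v,x,\omega)=v_-$ otherwise. Then $\rho$ is nondecreasing in $v$ and has mean $v$. Since $\check A(\cdot,x)$ is linear on $[v_-,v_+]$, the mean of $A(\rho,x)$ is $\check A(v,x)$. Therefore $\rho(\tilde s(\tau,x),x,\omega)$ is a schedule for $\Delta^-$.

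*Step 3: replacing a piece of $\Psi_\delta$ by its chord preserves $\mathcal S^*$.* Let $s$ be a schedule for $\delta\in\mathcal S^*$, let $0\le a<b\le1$, and let $\omega'$ be a further uniform variable. Outside $(a,b)$, put $\theta(\tau)=\tau$. Inside, put $\theta(\tau)=b$ if $\omega'(b-a)<\tau-a$, and $\theta(\tau)=a$ otherwise. Then $s(\theta(\tau),x,\omega)$ is a schedule. Its integrated curve is $E[\Psi_\delta(\theta(\tau))]$, which is the chord on $[a,b]$ and equals $\Psi_\delta$ elsewhere.

*Step 4: monotone curves.* Let $\delta$ be nondecreasing and satisfy (3). We use the tangent construction of Chacon and Walsh (1976). Let $\ell_1,\ell_2,\dots$ be supporting lines of the convex function $\Psi_\delta$ at the rational points of $(0,1)$. Put

$$\Psi_0=\Psi_{\Delta^-},\qquad \Psi_n=\max(\Psi_{n-1},\ell_n).$$

Each $\Psi_n$ is convex, lies below $\Psi_\delta$, and agrees with it at 0 and 1. So $\{\ell_n>\Psi_{n-1}\}$ is empty or an open interval, on which $\ell_n$ is the chord of $\Psi_{n-1}$. By Steps 2 and 3, $\Psi_n'\in\mathcal S^*$ for all $n$.

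The convex functions $\Psi_n$ converge to $\Psi_\delta$, so $\Psi_n'\to\delta$ almost everywhere. The $\Psi_n'$ are uniformly integrable, because they are distributed as conditional expectations of $\alpha(U,X)$. Hence they converge in $L^1$, and $\delta\in\mathcal C$ by Step 1. ∎

### A.6 Proof of Theorem 5

a) For a schedule $s$, the function $g(u,\tau)=\Pr(s(\tau,X)\ge u)$ has the required properties and turns (2) into (5). So $\mathcal S\subset\mathcal K$.

To see that $\mathcal K$ is closed, let $\delta_n\to\delta$ in $L^1$, with associated functions $g_n$. By Helly's theorem, along a subsequence $g_n(\cdot,\tau)$ converges pointwise to some $g(\cdot,\tau)$ for every rational $\tau$. Extend $g$ to the other $\tau$ by limits from the right. By dominated convergence, $g$ has the required properties and satisfies (5) for $\delta$. Hence $\mathcal C\subset\mathcal K$.

Conversely, given $g$, let $\sigma(\tau,\omega)$ be the Lebesgue measure of $\{u:g(u,\tau)>\omega\}$. This set is an initial interval of $[0,1]$. The function $\sigma$ is nondecreasing in $\tau$ and nonincreasing in $\omega$. By Fubini's theorem,

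$$\int_0^1\sigma(\tau,\omega)\,d\omega=\tau,\qquad\int_0^1A(\sigma(\tau,\omega))\,d\omega=\int_0^1\alpha(u)g(u,\tau)\,du. \tag{12}$$

If $\mu$ has no atoms, some function $\omega(X)$ is uniform. Then $\sigma(\tau,\omega(x))$ is a schedule for $\delta$, so $\mathcal K\subset\mathcal S$.

b) Since $\check\alpha$ is nondecreasing and does not depend on $x$, we have $\Delta^-=\check\alpha$ almost everywhere. Let $u_-\le u\le u_+$ be the nearest points at which $A=\check A$. Let $X$ be uniform on $(0,1)$ and put

$$R(u,x)=u_-+x\,(u_+-u_-).$$

This is nondecreasing in $u$. It equals $u$ where $A=\check A$. Given that $U$ lies in one of the complementary intervals, $R$ is uniform on that interval and independent of $U$. So $R$ is a ranking, and its shuffle is $\check\alpha$.

Write $\alpha=q_1-q_0$ with integrable quantile functions $q_0,q_1$, for instance those of one typical cell. Apply Theorem 3a to outcomes $q_d(U)$. The resulting conditional quantile functions are

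$$\left[q_0(u)+Lu_-\right]+x\,L(u_+-u_-)+\alpha(u)\,d ,$$

which are of the form (4). The argument for $\hat\alpha$ is the same. ∎

### A.7 Proof of Corollary 6

Let $S_i=s(\tau_i,X)$ for a schedule of $\Delta$. Then $0\le S_1\le S_2\le1$ and $E[S_i]=\tau_i$. Since $\alpha$ is nondecreasing,

$$A(S_2)-A(S_1)=S_2\int_{S_1/S_2}^1\alpha(S_2v)\,dv\le S_2\left[A(1)-A(S_1/S_2)\right],$$

$$A(S_2)-A(S_1)=(1-S_1)\int_0^{\frac{S_2-S_1}{1-S_1}}\alpha\big(S_1+(1-S_1)v\big)\,dv\ge(1-S_1)\,A\Big(\frac{S_2-S_1}{1-S_1}\Big).$$

Terms with a vanishing denominator are read as zero.

Because $A$ is convex, $(a,b)\mapsto b\,A(a/b)$ is convex. The first bound is therefore concave in $(S_1,S_2)$, and the second is convex. Jensen's inequality and (2) give

$$(1-\tau_1)\,A\Big(\frac{\tau_2-\tau_1}{1-\tau_1}\Big)\le\Psi_\Delta(\tau_2)-\Psi_\Delta(\tau_1)\le\tau_2\left[A(1)-A(\tau_1/\tau_2)\right].$$

Dividing by $\tau_2-\tau_1$ gives (6).

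For the upper bound, deal out a group of share $\tau_2$ completely before the rest, using a common rank $U$ within each of the two groups. For the lower bound, do the same with a group of share $\tau_1$. These shuffles give equality, and they belong to $\mathcal C$ by Theorem 3a. ∎

### A.8 Proof of Proposition 7

Represent the outcomes as $Y^d=Q_d(U|X)$. Put $S_d=F_d(Q_d(\tau)|X)$ and $B_d=\{U\le S_d\}=\{Y^d\le Q_d(\tau)\}$. Both events have probability $\tau$, and

$$\Psi_\Delta(\tau)=E[Y^11_{B_1}]-E[Y^01_{B_0}].$$

By (9), $E[Y^d1_{B_d}]\le E[Y^d1_{B_{1-d}}]$. Hence

$$E[A(S_1)]\le\Psi_\Delta(\tau)\le E[A(S_0)].$$

For linear $\alpha$, we have $E[A(S_d)]=A(\tau)+\frac\kappa2\mathrm{Var}(S_d)$. Integration by parts shows that the least squares slope of $\Delta$ is $6\Psi_\Delta(1)-12\int_0^1\Psi_\Delta$. Likewise $\kappa=6A(1)-12\int_0^1A$, and $\Psi_\Delta(1)=A(1)$. Integrating the bounds over $\tau$ gives the result. ∎

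### A.9 Proof of Proposition 8

a) Take $\sigma$ as in (12). Cut $(0,1)$ into consecutive intervals $J_x$ of lengths $w_x$, and let $s(\tau,x)$ be the mean of $\sigma(\tau,\cdot)$ over $J_x$. This is a schedule. Call its shuffle $\delta'$.

Fix $\tau$ and let $r_x$ be the oscillation of $\sigma(\tau,\cdot)$ on $J_x$. By monotonicity, $\sum_xr_x\le1$. Choose a constant $c$ with $|\alpha-c|\le M/2$. The mean of $A(\sigma)-A(s)$ over $J_x$ equals the mean of $\int_s^\sigma(\alpha-c)\,du$. Its absolute value is at most $M/2$ times the mean of $|\sigma-s|$, and the latter is at most $r_x/2$. Therefore

$$|\Psi_\delta(\tau)-\Psi_{\delta'}(\tau)|\le\frac M4\sum_xw_xr_x\le\frac M4\max_xw_x .$$

For sharpness, take $K$ equal shares, $\alpha=1(u>1/2)$ and $\delta\equiv1/2$, which corresponds to $g(u,\tau)=\tau$. At $\tau=1/(2K)$, every schedule has $s(\tau,x)\le1/2$ for all $x$. So $\Psi_{\delta'}(\tau)=0$ for every $\delta'\in\mathcal C=\mathcal S$, whereas $\Psi_\delta(\tau)=1/(4K)$.

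b) If some shares add up to $1/2$, deal out those cells first and the others afterwards, using a common rank $U$ within each of the two groups. This shuffle is $\delta$, and $\delta\in\mathcal U$ by Theorem 3c.

Conversely, let $\delta\in\mathcal C=\mathcal S$, with schedule $s$, and write $s_x=s(1/2,x)$. Then

$$\sum_xw_xs_x=\frac12,\qquad\sum_xw_xA(s_x)=\Psi_\delta(1/2)=\frac14 .$$

Here $A(u)=(u-1/2)_+\le u/2$, with equality only at $u=0$ and $u=1$. So every $s_x$ is 0 or 1, and the cells with $s_x=1$ have total share $1/2$. Deciding whether such a set of cells exists is the partition problem, which is NP-complete (Karp 1972). ∎
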